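\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lop}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{A lower bound for fast boundary control of the\\ Korteweg--de Vries equation: The Neumann case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Korteweg--de Vries equation on $(0,L)$ with $u_{xx}(0,t)=u_{xx}(L,t)=0$ and the single control $u_x(L,t)$. We prove that any trajectories joining two given distinct states of $L^2(0,L)$ in times $T\to0$ satisfy
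$$\liminf_{T\to0}\|u\|_{L^1(0,T;L^\infty(0,L))}\ge 3L,$$
however close the states are. No bound on the control is assumed. For small $T$, and for trajectories whose norm is at most a fixed $M<3L$, we then estimate the radius of exact controllability around constants. It is zero around $c$ if $L\sqrt{1+c}$ is a positive multiple of $\pi$ or equals $2\pi\sqrt{(k^2+kl+l^2)/3}$ with $k\not\equiv l\pmod 3$. Around a constant $d$ near such a $c$, even multiples of $\pi$ excepted, it lies between $|d-c|^2e^{-\kappa_2/\sqrt T}$ and $|d-c|^2e^{-\kappa_1/\sqrt T}$. Hence bounded trajectories cannot give small-time controllability at these critical lengths, contrary to a construction of Capistrano-Filho and da Silva. The obstruction comes from a sign that the Neumann conditions impose on the \textit{Lax pair}.
\end{abstract}

\section{Introduction}

The Korteweg--de Vries (KdV) equation \cite{KdV} describes long waves of small amplitude in shallow water. Its boundary control depends on the length of the channel in a delicate way. Rosier \cite{Rosier} considered
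\begin{equation}\label{dir}
u_t+u_x+u_{xxx}+uu_x=0,\qquad u(0,t)=u(L,t)=0,\quad u_x(L,t)=h(t),
\end{equation}
and showed that the linearization at $0$ is exactly controllable precisely when $L$ is not one of the \textit{critical lengths} $2\pi\sqrt{(k^2+kl+l^2)/3}$, $k,l\in\mathbb N^*$.

At critical lengths the nonlinearity can restore controllability in large time \cite{Cerpa,CerCre}. In small time, Coron, Koenig and Nguyen \cite{CKN} and Niu and Xiang \cite{NX} found obstructions for controls that are small in Sobolev norms; see \cite{Nguyen} for a Dirichlet control. Zhuo and Liu \cite{ZL} recently used the Lax pair to reach all critical lengths of \eqref{dir} for controls small in $L^2$. When $L\in2\pi\mathbb N^*$ they also allow controls of any size, by means of a spectral invariant tied to the Dirichlet conditions. The present work gives an obstruction for the Neumann conditions. It holds at every length and needs no smallness of the data or of the control.

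\subsection{Problem set}

Our system is
\begin{equation}\label{kdv}
\left\{\begin{array}{ll}
u_t+u_x+u_{xxx}+uu_x=0,&\text{in }(0,L)\times(0,T),\\
u_{xx}(0,t)=u_{xx}(L,t)=0,\quad u_x(L,t)=h(t),&\text{in }(0,T).
\end{array}\right.
\end{equation}
A \textit{trajectory} is a real mild solution
$$u\in\Z_T:=C([0,T];L^2(0,L))\cap L^2(0,T;H^1(0,L))$$
for some $h\in L^2(0,T)$. It \textit{joins} $u(0)$ to $u(T)$, where $u(t)=u(\cdot,t)$. We write $\|\cdot\|$ for the norm of $L^2(0,L)$. Every constant $c$ is an equilibrium. Its critical set is empty for $c<-1$, and for $c>-1$ it is
$$\mathcal R_c=\Big\{\frac{2\pi}{\sqrt{3(1+c)}}\sqrt{k^2+kl+l^2};\ k,l\in\mathbb N^*\Big\}\cup\Big\{\frac{n\pi}{\sqrt{1+c}};\ n\in\mathbb N^*\Big\}.$$

\begin{theorem}[Caicedo, Capistrano-Filho, Zhang \cite{CCZ}]\label{known}
If $T>0$, $d\ne-1$ and $L\notin\mathcal R_d$, any two states in some ball of $L^2(0,L)$ centered at $d$ are joined by a trajectory in time $T$.
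\end{theorem}

Capistrano-Filho and da Silva \cite{CS} showed that a length which is critical for $c$ is not critical for nearby constants $d\ne c$. They then steer the system through such a $d$, and state local exact controllability around $c$ in every time $T>0$. Two questions decide how far this strategy can go.

\medskip
\noindent\textbf{Question $\mathcal A$:} \textit{How large must a trajectory be if it moves from one state to another in a short time?}

\medskip
\noindent\textbf{Question $\mathcal B$:} \textit{How does the ball of Theorem \ref{known} shrink as $T\to0$ and as $d$ approaches a critical constant $c$?}

\subsection{Main results}

We measure a trajectory by
$$\I(u):=\int_0^T\|u(t)\|_{L^\infty(0,L)}\,dt .$$
A soliton of height $a$ has speed $1+a/3$. For a tall soliton crossing the interval, $\I$ is therefore close to $3L$. Our first theorem says that below this value the state barely moves in a short time.

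\begin{theorem}\label{main}
Let $L,R>0$ and $0<M<3L$. There exist $T_0,C>0$ such that every trajectory with $T\le T_0$, $\|u(0)\|\le R$, $\|u(T)\|\le R$ and $\I(u)\le M$ satisfies
$$\sup_{0\le t\le T}\|u(t)-u(0)\|_{H^1(0,L)'}+\|u\|_{L^2((0,L)\times(0,T))}\le CT^{1/48}.$$
\end{theorem}

The exponent $1/48$ has not been optimized. For Question $\mathcal A$ we obtain the following bounds.

\begin{corollary}\label{cor}
Let $u_0\neq u_1$ belong to $L^2(0,L)$ and let $M<3L$. If $T$ is small enough, every trajectory joining $u_0$ to $u_1$ in time $T$ satisfies
$$\I(u)>M,\qquad \|u\|_{\Z_T}\ge c_0T^{-3/4},\qquad \|h\|_{L^2(0,T)}\ge c_0T^{-1/4},$$
where $c_0>0$ depends only on $L$.
\end{corollary}

\begin{definition}
For $0<M<3L$, the \textit{controllability radius} $\delta_M(d,T)$ is the supremum of the $\delta\ge0$ such that any two states at $L^2$-distance less than $\delta$ from $d$ are joined in time $T$ by a trajectory with $\I(u)\le M$.
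\end{definition}

For small $T$, the restriction $\I(u)\le M$ admits all controls in any fixed ball of $L^2(0,T)$, and all trajectories of height at most $M/T$. Consider the critical constants $c>-1$ for which
\begin{align}
&L\sqrt{1+c}=n\pi,\quad n\in\mathbb N^*,\qquad\text{or}\label{I}\\
&L\sqrt{1+c}=2\pi\sqrt{(k^2+kl+l^2)/3},\quad k,l\in\mathbb N^*,\quad k\not\equiv l \pmod 3.\label{II}
\end{align}

\begin{theorem}\label{upper}
Let $c$ satisfy \eqref{I} or \eqref{II}, and let $0<M<3L$ and $\varepsilon_0>0$. There exist $\kappa_1,T_0>0$ such that
$$\delta_M(d,T)\le|d-c|^2e^{-\kappa_1/\sqrt T}\qquad\text{for }|d-c|\le\varepsilon_0,\ T\le T_0 .$$
In particular, $\delta_M(c,T)=0$ for $T\le T_0$.
\end{theorem}

The next theorem shows that both the square and the power of $T$ are optimal in case \eqref{II}, and in case \eqref{I} with $n$ odd.

\begin{theorem}\label{lower}
Let $0<M<3L$, $L\in\mathcal R_c$ and $L\sqrt{1+c}\notin2\pi\mathbb N^*$. There exist $\varepsilon_0,\kappa_2,T_0>0$ such that
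$$\delta_M(d,T)\ge|d-c|^2e^{-\kappa_2/\sqrt T}\qquad\text{for }|d-c|\le\varepsilon_0,\ T\le T_0 .$$
\end{theorem}

\begin{remark}\label{rem}
The trajectories built in \cite{CS} stay in a fixed ball of $\Z_T$, so they satisfy $\I(u)\le M$ for small $T$. By Theorem \ref{upper}, that construction cannot be valid for small $T$ in cases \eqref{I} and \eqref{II}, for instance when $c=0$ and $L=\pi$. It relies on a bound, uniform as $d\to c$, for the control operators of the linearization at $d$. Remark \ref{cost} shows that there is no such bound. The statement in \cite{CS} puts no restriction on the trajectory. We do not decide whether it can be recovered with trajectories for which $\I(u)>M$.
\end{remark}

\subsection{Heuristic and outline}

Let $q=-(1+u)/6$, and let $\psi$ solve the Lax equations \cite{Lax} with spectral parameter $0$. The function $m=\psi_x/\psi$ satisfies
$$m_t=2q^2+2q_xm-2qm^2-q_{xx}.$$
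The Neumann conditions remove the last term at both endpoints, so there $m$ can cross zero only upwards. Every wave reaching the boundary thus leaves a mark of the same sign. We show that a large mark cannot be erased in a short time unless zeros of Lax solutions travel across the interval. These zeros have velocity $u/3$ up to a constant, which explains the value $3L$.

Following a Lax solution along a controlled trajectory, and testing its conservation laws against an uncontrollable mode, is the method of Zhuo and Liu \cite{ZL} for \eqref{dir}. Proposition \ref{drift} is a Neumann counterpart of their argument. Proposition \ref{apriori} combines the Miura map \cite{Miura} with Kato smoothing \cite{Kato}, as Buckmaster and Koch \cite{BK} do on the line. The main new step is Proposition \ref{flux}, which replaces the smallness of the control by an argument in the spectral parameter. Theorem \ref{lower} uses differential operators of infinite order, as in the flatness approach \cite{MRRR}, and H\"ormander's solution of B\'ezout equations \cite{Ho67}. For other boundary conditions, see \cite{Lissy} on the cost of fast linear controls and \cite{NX2} on behavior near critical lengths.

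Section \ref{s2} collects the linear theory and the properties of the Lax pair. Section \ref{s3} proves Theorem \ref{main} and Corollary \ref{cor}. Section \ref{s4} proves Theorems \ref{upper} and \ref{lower}, and Section \ref{s5} lists what remains open. Throughout, $T\le1$ and constants may depend on $L$.

\section{Overview of the linear theory and of the Lax pair}\label{s2}

For $b\in\mathbb R$, put $\Lop=\partial_x^3+b\partial_x$ and consider
\begin{equation}\label{lin}
y_t+\Lop y=f,\qquad y_{xx}(0,t)=y_{xx}(L,t)=0,\quad y_x(L,t)=h(t),\quad y(0)=y_0.
\end{equation}

\begin{proposition}[Caicedo, Capistrano-Filho, Zhang {\cite[Proposition 2.5]{CCZ}}]
Let $b=0$. For $y_0\in L^2(0,L)$, $h\in L^2(0,T)$ and $f\in L^1(0,T;L^2(0,L))$, problem \eqref{lin} has a unique mild solution in $\Z_T$, and
\begin{equation}\label{linest}
\|y\|_{\Z_T}+\sup_x\|y_x(x,\cdot)\|_{L^2(0,T)}\le C\big(\|y_0\|+\|h\|_{L^2(0,T)}+\|f\|_{L^1(0,T;L^2)}\big).
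\end{equation}
\end{proposition}

Extending the data by zero shows that $C$ is independent of $T\le1$. Treating $by_x$ as a source on short intervals gives the same result, uniformly for bounded $b$. From $\|v\|_\infty^2\le C\|v\|\|v\|_{H^1}$ we also have
\begin{equation}\label{bil}
\|vw_x\|_{L^1(0,T;L^2)}\le CT^{1/4}\|v\|_{\Z_T}\|w\|_{\Z_T},\qquad \I(v)\le CT^{3/4}\|v\|_{\Z_T}.
\end{equation}

Data $y_0,h,f$ of class $C_c^\infty$ give smooth solutions of \eqref{lin}. Approximate the data of a trajectory, with $f=-uu_x$, in this way, and set
$$q=-(1+u)/6 .$$
We obtain smooth $q^j\to q$ in $\Z_T$ such that $q^j_{xx}=0$ at both endpoints, the traces $q^j_x$ at the endpoints converge in $L^2(0,T)$, and
\begin{equation}\label{approx}
e^j:=q^j_t-6q^jq^j_x+q^j_{xxx}\to0\quad\text{in }L^1(0,T;L^2).
\end{equation}
The same approximation shows that the \textit{reflection} $u(L-x,T-t)$ is a trajectory, with control $-u_x(0,T-t)$. Solutions of \eqref{lin} with $f=0$ have the same symmetry.

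For $\lambda\in\mathbb R$, a \textit{Lax solution} is a real $\psi\in C([0,T];H^2)\cap L^2(0,T;H^3)$ such that
\begin{equation}\label{lax}
\psi_{xx}=(q-\lambda)\psi,\qquad \psi_t=(2q+4\lambda)\psi_x-q_x\psi,
\end{equation}
and such that, at $x=0$ and at $x=L$,
\begin{equation}\label{bd}
\frac{d}{dt}\begin{pmatrix}\psi\\ \psi_x\end{pmatrix}=\begin{pmatrix}-q_x&2q+4\lambda\\(2q+4\lambda)(q-\lambda)&q_x\end{pmatrix}\begin{pmatrix}\psi\\ \psi_x\end{pmatrix}.
\end{equation}

\begin{lemma}\label{exist}
For every trajectory and every $\lambda$, there is exactly one Lax solution with a prescribed value of $(\psi,\psi_x)$ at a given point of $[0,L]\times[0,T]$. The Wronskian of two Lax solutions is independent of $x$ and $t$.
\end{lemma}

\begin{proof}
Solve \eqref{bd} at $x=0$, where the coefficients belong to $L^1(0,T)$. Then solve the first equation of \eqref{lax} for each $t$. Both systems have trace zero, so it only remains to check the other equations.

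Apply the same construction to $q^j$. Then $\psi^j\to\psi$ in $C([0,T];H^2)\cap L^2(0,T;H^3)$. Differentiation shows that $\xi^j=\psi^j_t-(2q^j+4\lambda)\psi^j_x+q^j_x\psi^j$ satisfies
$$\xi^j_{xx}=(q^j-\lambda)\xi^j+e^j\psi^j .$$
Since $q^j_{xx}(0,t)=0$, we have $\xi^j=\xi^j_x=0$ at $x=0$. Hence $\xi^j\to0$ in $L^1(0,T;H^2)$. This gives the second equation of \eqref{lax} and, because $q^j_{xx}(L,t)=0$, also \eqref{bd} at $x=L$.
\end{proof}

The integral identities below are justified in the same way: one writes them for $q^j,\psi^j$, and the terms containing $e^j$ or $\xi^j$ vanish in the limit. Note also that reflection maps Lax solutions to Lax solutions of the reflected trajectory.

For a nonzero Lax solution we use Pr\"ufer variables
$$(\psi,\psi_x)=\rho\,(\cos\theta,\sin\theta),\qquad\rho>0,\quad\theta\text{ continuous on }[0,L]\times[0,T].$$
As $x$ increases, $\theta$ crosses the levels $\frac\pi2+\pi\mathbb Z$ strictly downwards. For fixed $\lambda$, two angles which agree at one point agree everywhere.

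\begin{lemma}\label{speed}
Let $\sigma=\int_0^T\|2q+4\lambda\|_\infty dt$, $\vartheta\in\frac\pi2+\pi\mathbb Z$ and $s,t\in[0,T]$. If $\theta(x,s)\le\vartheta$ and $x+\sigma\le x'\le L$, then $\theta(x',t)\le\vartheta$.
\end{lemma}

\begin{proof}
Take a Lax solution $\tilde\psi$ with $\tilde\psi\psi_x-\psi\tilde\psi_x=1$, and let $g$ be a continuous argument of $\tilde\psi+i\psi$. By \eqref{lax},
$$g_x=(\psi^2+\tilde\psi^2)^{-1}>0,\qquad g_t=(2q+4\lambda)g_x .$$
So $g$ does not decrease along a path which moves to the right with speed $\|2q+4\lambda\|_\infty$ while time runs from $s$ to $t$. Thus $g(x',t)\ge g(x,s)$.

Both $g/\pi$ and $\frac12-\theta/\pi$ are integers exactly at the zeros of $\psi$. Near a zero, each differs from its integer value by a quantity with the sign of $\psi\psi_x$. Their integer parts therefore differ by a constant, and the lemma follows.
\end{proof}

The next lemma says that in a short time the angle is almost decreasing in $\lambda$. It assumes nothing about the size of the trajectory at intermediate times.

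\begin{lemma}\label{mono}
Let $(\psi,\psi_x)(0,0)=(1,0)$ and $\theta(0,0)=0$. Put $\Theta(\lambda)=\theta(0,T)$ and $\varrho(\lambda)=\rho(0,T)$. Given $R,\Lambda>0$, there is $C_1$ with the following property. For every small $\epsilon>0$ there is $T_1>0$ such that, if $T\le T_1$ and $\|u(0)\|,\|u(T)\|\le R$, then
\begin{equation}\label{monoineq}
\Theta'(\lambda)+\frac{\epsilon}{2\varrho(\lambda)^2}\le C_1\epsilon\big(\cos^2\Theta(\lambda)+\epsilon^2\big)\qquad\text{for }|\lambda|\le\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\psi_x\partial_\lambda\psi-\psi\,\partial_\lambda\psi_x=-\rho^2\partial_\lambda\theta$ and
$$F=4\psi_x^2-(2q-8\lambda)\psi^2=6\psi_x^2-(\psi^2)_{xx}+6\lambda\psi^2 .$$
Equations \eqref{lax} give $W_x=\psi^2$ and $(\psi^2)_t=F_x$, and \eqref{bd} gives $W_t=F$ at $x=0$. Hence $W_t=F$ everywhere. Moreover $W(0,0)=0$.

On $(\epsilon,2\epsilon)$, let $\beta$ be the positive multiple of $(x-\epsilon)^4(2\epsilon-x)^4$ with $\int\beta^2=1$. Set
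$$J(t)=\int\beta^2W\,dx,\qquad D(t)=\int\beta^2(\psi_x^2+\psi^2)\,dx .$$
Since $\int\beta^2\psi_x^2=\int((\beta\psi)_x)^2+\int\beta\beta''\psi^2$, we get
$$J'\ge D+\int\big(3\beta\beta''-2\beta'^2-(6\Lambda+1)\beta^2\big)\psi^2dx .$$
The coefficient of $\psi^2$ is positive near both ends of $(\epsilon,2\epsilon)$, because $3\cdot12>2\cdot16$. So there is $\zeta\in C_c^\infty(\epsilon,2\epsilon)$, $0\le\zeta\le1$, such that $N=\int\zeta\psi^2dx$ satisfies
$$J'\ge D-C_\epsilon N,\qquad N'=-\int\zeta'F\,dx\le C_\epsilon D .$$
Here $C_\epsilon$ depends only on $\epsilon$ and $\Lambda$. If $C_\epsilon^2T\le1$, it follows that $J(T)\ge J(0)-C_\epsilon TN(0)$. As $W_x=\psi^2$, this implies
$$-\varrho^2\Theta'+\int_0^{2\epsilon}\psi(x,T)^2dx\ge\int_0^\epsilon\psi(x,0)^2dx-C_\epsilon T\|\psi(0)\|^2 .$$
By the first equation of \eqref{lax}, $\psi(0)$ is bounded in $C^1$ and $|\psi(x,T)|\le C\varrho\,(|\cos\Theta|+x)$, with constants depending only on $R$ and $\Lambda$. The right-hand side is thus at least $\epsilon/2$ if $\epsilon$, and then $T$, is small. Dividing by $\varrho^2$ gives \eqref{monoineq}.
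\end{proof}

\section{The amplitude threshold}\label{s3}

\subsection{An auxiliary result}\label{s31}

We first show that a bound on $\int_0^Tq(L,t)^2dt$ controls the whole trajectory. Let $\lambda$ be the first Neumann eigenvalue of $-\partial_x^2+q(\cdot,0)$. Let $\psi$ be the Lax solution with $(\psi,\psi_x)(0,0)=(1,0)$, so that $\psi(\cdot,0)>0$. As long as $\psi>0$, put
$$z=\log\psi,\qquad m=z_x,\qquad r=q-\lambda=m_x+m^2,$$
and, for $a\in\{0,L\}$,
$$\Phi_a(t)=\int_0^tr(a,s)^2ds,\qquad X(t)^2=\sup_{s\le t}\|m(s)\|^2+\int_0^t\|m_x\|^2ds+\Phi_0(t)+\Phi_L(t).$$
The function $m_0=m(\cdot,0)$ vanishes at both endpoints. If $\|u(0)\|\le R$, then $\lambda$ and $\|m_0\|^2=\int r(x,0)\,dx$ are bounded in terms of $R$. From \eqref{lax},
\begin{gather}
z_t=(2r+6\lambda)m-q_x=2m^3+6\lambda m-m_{xx},\label{zt}\\
(m^2)_t=G_x,\qquad G=3m_x^2+3m^4+6\lambda m^2-(m^2)_{xx}=r^2+(2r+6\lambda)m^2-2q_xm.\label{G}
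\end{gather}
At the endpoints, \eqref{bd} gives
\begin{equation}\label{Gbd}
(\psi^2m)_t=\psi^2(2r+6\lambda)(r+m^2),\qquad G=3r^2+6\lambda r-m_t .
\end{equation}

\begin{proposition}\label{apriori}
Given $R,A>0$, there is $T_2>0$ such that the following holds. If $T\le T_2$, $\|u(0)\|\le R$ and $\int_0^Tq(L,t)^2dt\le A$, then $\psi>0$ on $[0,L]\times[0,T]$, and $X=X(T)$ satisfies
\begin{equation}\label{X}
X^2\le(6+2L)\big(\|m_0\|^2+\Phi_L(T)\big).
\end{equation}
Moreover, for $t\le T$ and $a\in\{0,L\}$, with constants depending only on $R$ and $A$,
\begin{align}
&\|z(t)-z(0)\|_\infty+\Big|\int_0^tq_x(a,s)\,ds\Big|=O(T^{1/8}X),\label{e1}\\
&m(a,t)=2\Phi_a(t)+6\lambda\int_0^tr(a,s)\,ds+O(T^{1/8}X^2),\label{e2}\\
&\int_0^tG(a,s)\,ds=\Phi_a(t)+O(T^{1/8}X^2),\label{e3}\\
&\|m(t)\|^2-\|m_0\|^2=\Phi_L(t)-\Phi_0(t)+O(T^{1/8}X^2),\label{e4}\\
&\int_0^Lx\big(m(t)^2-m_0^2\big)dx+3\int_0^t\!\!\int_0^L(m_x^2+m^4)=L\Phi_L(t)+O(T^{1/8}X^2).\label{e5}
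\end{align}
\end{proposition}

\begin{proof}
Fix $B=B(R,A)$ such that the right-hand side of \eqref{X} is at most $B^2/2$. Assume first that $\psi>0$ and $X\le B$. Constants may depend on $B$.

Given $x$, let $\omega$ be a standard bump of integral one, supported in a subinterval of $[0,L]$ of length $LT^{1/4}$ which contains $x$. Then $|z(x,t)-\int\omega z(t)|\le CT^{1/8}X$. By \eqref{zt} and $\|m^3\|\le C\|m\|^2\|m\|_{H^1}$,
$$\Big|\int_0^t\!\!\int\omega z_t\Big|\le C\|\omega\|_{H^1}T^{1/2}X\le CT^{1/8}X .$$
This bounds the first term of \eqref{e1}. Let $\mu=m(a,\cdot)$. Since $\int_0^T\|m\|_\infty^4dt\le CX^4$,
\begin{equation}\label{mu}
\|\mu\|_{L^2(0,T)}+\int_0^T|2r(a,t)+6\lambda|\,|\mu|\,dt\le CT^{1/4}X .
\end{equation}
The second term of \eqref{e1} is now bounded by using \eqref{zt} at $x=a$.

We have $\psi(a,t)/\psi(a,s)=1+O(T^{1/8}X)$ and $\mu(0)=0$. The first equation of \eqref{Gbd}, together with \eqref{mu} and Gronwall's lemma, gives $\sup|\mu|\le CX$. The term with $\mu^2$ in that equation therefore contributes $O(T^{1/4}X^2)$, and integration gives \eqref{e2}. The second equation of \eqref{Gbd} then gives \eqref{e3}.

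Integrating \eqref{G} against $1$ and against $x$ gives \eqref{e4} and \eqref{e5}. In the second case there are the additional terms $-6\lambda\|m\|^2+[2m(r-m^2)]_0^L$, whose time integral is $O(T^{1/4}X^2)$.

By \eqref{e4} and \eqref{e5},
$$X^2\le(3+L)\big(\|m_0\|^2+\Phi_L(T)\big)+CT^{1/8}X^2,$$
which gives \eqref{X} if $T_2$ is small. This argument applies on every initial interval on which $\psi>0$ and $X\le B$. There it improves the bound to $X^2\le B^2/2$, and \eqref{e1} keeps $\psi$ away from zero. By continuity, both assumptions hold on all of $[0,T]$.
\end{proof}

\subsection{A bound for the boundary values}

\begin{proposition}\label{flux}
Given $R>0$ and $0<M<3L$, there are $A,T_3>0$ such that every trajectory with $T\le T_3$, $\|u(0)\|,\|u(T)\|\le R$ and $\I(u)\le M$ satisfies
$$\int_0^T\big(q(0,t)^2+q(L,t)^2\big)dt\le A .$$
\end{proposition}

\begin{proof}
Suppose not. After a reflection if necessary, there are such trajectories with $T_n\to0$ and $\int_0^{T_n}q_n(0,t)^2dt\to\infty$. We often omit the index $n$.

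We may assume that $q_n(0)$ and $q_n(T_n)$ converge weakly in $L^2(0,L)$. At these two times the fundamental matrices of $\psi_{xx}=(q-\lambda)\psi$ then converge uniformly in $x$. Fix $\eta>0$ with $M/3<L-4\eta$. For each fixed $\lambda$ and large $n$, the number $\sigma$ in Lemma \ref{speed} is at most $L-4\eta$.

Let $Q$ bound the $L^1$ norms of $q_n(0)$, $q_n(T_n)$ and their limits. For these potentials, and for $\lambda=-\kappa^2$ with $\kappa>2Q$, we have
\begin{equation}\label{ric}
\frac{\psi_x}{\psi}(x_0)\ge-\frac\kappa2\quad\Longrightarrow\quad\psi\ne0\ \text{ and }\ \frac{\psi_x}\psi>-\kappa\ \text{ on }[x_0,L].
\end{equation}
Indeed, $w=\psi_x/\psi$ satisfies $w'=q+\kappa^2-w^2\ge q$ while $|w|\le\kappa$, so it cannot descend from $-\kappa/2$ to $-\kappa$.

Let $\psi,\theta,\Theta_n,\varrho_n$ be as in Lemma \ref{mono}. Since $\epsilon$ is arbitrary in \eqref{monoineq},
\begin{equation}\label{dec}
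\limsup_{n}\big(\Theta_n(\lambda_2)-\Theta_n(\lambda_1)\big)\le0\qquad\text{whenever }\lambda_1\le\lambda_2 .
\end{equation}

\medskip\noindent\textbf{First step:} $\liminf\Theta_n(0)\ge\pi/2$.

For $\lambda=0$, at $x=0$, system \eqref{bd} gives
$$\theta_t=2q^2\cos^2\theta+2q_x\sin\theta\cos\theta-2q\sin^2\theta .$$
Zero is a subsolution, so $\theta(0,t)\ge0$ for all $t$. Fix $A>0$ and choose $t_n$ with $\int_{t_n}^{T_n}q(0,t)^2dt=A$. Apply Proposition \ref{apriori} to the reflected trajectory on $[0,T_n-t_n]$. By \eqref{e1}, $\int_{t_n}^tq_x(0,s)\,ds\to0$ uniformly for $t\in[t_n,T_n]$. Also $\int_{t_n}^{T_n}|q(0,s)|\,ds\to0$.

Remove the diagonal of \eqref{bd} by integrating factors. We find that the fundamental matrix from $t_n$ to $t$ is, uniformly in $t$,
$$\begin{pmatrix}1&0\\2\int_{t_n}^tq(0,s)^2ds&1\end{pmatrix}+o(1).$$
The angle which equals $0$ at $t_n$ thus ends at $\arctan(2A)+o(1)$. By comparison, $\Theta_n(0)\ge\arctan(2A)+o(1)$, and $A$ is arbitrary.

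\medskip\noindent\textbf{Second step:} $\limsup\Theta_n(\lambda)\le\pi/2$ for every $\lambda$.

Take $\lambda=-\kappa^2$ with $\kappa>2Q$. Since $\theta(0,0)=0$, Lemma \ref{speed} gives $\theta(L,T_n)\le\pi/2$ for large $n$. If $\Theta_n(-\kappa^2)\ge\pi-\arctan(\kappa/2)$, then at time $T_n$ there is a point where $\psi_x/\psi=-\kappa/2$, followed by a zero of $\psi$. This contradicts \eqref{ric}. Hence $\limsup\Theta_n(-\kappa^2)\le\pi-\arctan(\kappa/2)$. We conclude by \eqref{dec}, letting $\kappa\to\infty$.

This step does not use the divergence of the boundary integral, so it also applies to the reflected trajectories.

\medskip\noindent\textbf{Third step:} growth of $\varrho_n$.

The first two steps and \eqref{dec} show that $\Theta_n(\lambda)\to\pi/2$ for all $\lambda\le0$. Integrate \eqref{monoineq} over a compact unit interval $E\subset(-\infty,-4Q^2)$. Dominated convergence gives $\limsup\int_E\varrho_n^{-2}d\lambda\le2C_1\epsilon^2$ for every small $\epsilon$. Along a subsequence we can therefore fix $\lambda=-\kappa^2\in E$ such that
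\begin{equation}\label{big}
\varrho_n(\lambda)\to\infty,\qquad\Theta_n(\lambda)\to\pi/2 .
\end{equation}

\medskip\noindent\textbf{Fourth step:} the contradiction.

For this $\lambda$ and for $y\in\{L-2\eta,L-\eta\}$, let $\psi^y$ be the Lax solution with $\rho^y(y,0)=1$ and $\theta^y(y,0)=-\pi/2$. We claim that $\theta^y(0,T_n)$ stays in a compact subset of $(-\pi/2,\pi/2)$.

For the lower bound, note that $\theta^y(L-3\eta,0)>-\pi/2$. Lemma \ref{speed} then gives $\theta^y(\eta,T_n)>-\pi/2$. The limiting equation at the final time crosses the level $-\pi/2$ strictly downwards, so $\liminf\theta^y(0,T_n)>-\pi/2$.

For the upper bound, let $\theta^*$ be the angle of a Lax solution with $\theta^*(L,T_n)=0$. The second step for the reflected trajectories gives $\liminf\theta^*(L,0)\ge-\pi/2$, whereas $\lim\theta^y(L,0)<-\pi/2$. Hence $\theta^y<\theta^*$ everywhere for large $n$. The mirror image of \eqref{ric} gives $\theta^*(0,T_n)<\arctan\kappa$, and the claim follows.

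The Wronskian of $\psi$ and $\psi^y$ is bounded, as we see at $t=0$. At $(0,T_n)$ its modulus is
$$\varrho_n\,\rho^y(0,T_n)\,\big|\sin(\Theta_n-\theta^y(0,T_n))\big| .$$
By \eqref{big} and the claim, $\rho^y(0,T_n)\to0$ for both values of $y$. So the Wronskian of $\psi^{L-2\eta}$ and $\psi^{L-\eta}$ tends to zero. The limiting equation at $t=0$ then has a nonzero solution which vanishes at $L-2\eta$ and at $L-\eta$. Applying \eqref{ric} at a maximum of its modulus between these points gives a contradiction.
\end{proof}

\subsection{Trajectories below the threshold}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Proposition \ref{flux} we may apply Proposition \ref{apriori}, and $X\le C$. At $t=0$ and $t=T$, the identity $m_x=r-m^2$ bounds $m$ in $W^{1,1}$, hence in $L^\infty$, hence in $H^1$. So $z(T)-z(0)$ is bounded in $H^2$ and is $O(T^{1/8})$ in $L^\infty$. Comparing its derivative with difference quotients of step $T^{1/12}$ gives
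$$\|m(T)-m_0\|_\infty\le CT^{1/24}.$$
Since $m_0$ vanishes at the endpoints, \eqref{e2} yields $\Phi_a(T)\le CT^{1/24}$, and then $|m(a,t)|\le CT^{1/24}$ for all $t$. By \eqref{e4} and \eqref{e1},
$$\|m(t)-m_0\|^2=\|m(t)\|^2-\|m_0\|^2+2\int_0^Lm_0'\,\big(z(t)-z(0)\big)dx\le CT^{1/24}.$$
For $\varphi\in H^1(0,L)$ we deduce
$$\int\big(q(t)-q(0)\big)\varphi=[m(t)\varphi]_0^L-\int\big(m(t)-m_0\big)\varphi'+\int\big(m(t)^2-m_0^2\big)\varphi=O\big(T^{1/48}\|\varphi\|_{H^1}\big).$$
Finally, \eqref{e5} at $t=T$ gives $\iint r^2\le2\iint(m_x^2+m^4)\le CT^{1/24}$, and $u=-1-6\lambda-6r$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
We may assume $M\ge L$. The first bound follows from Theorem \ref{main}, and the second then follows from \eqref{bil}. By \eqref{linest} and \eqref{bil}, the continuous function $Y(t)=\|u\|_{\Z_t}$ satisfies
$$Y\le C\big(\|u_0\|+\|h\|_{L^2(0,T)}\big)+CT^{1/4}Y^2 .$$
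If $\|u_0\|+\|h\|_{L^2(0,T)}\le2c_0T^{-1/4}$ with $c_0$ small, continuity gives $Y(T)\le CT^{-1/4}$. Then $\I(u)\le CT^{1/2}$, which contradicts the first bound for small $T$.
\end{proof}

\section{The controllability radius near the critical set}\label{s4}

In this section $d$ ranges over a bounded set, $b=1+d$ and $\Lop=\partial_x^3+b\partial_x$.

\subsection{A one-sided inequality}

We use smooth test functions $\phi$ on $[0,L]\times[0,T]$ such that
\begin{equation}\label{test}
\begin{gathered}
\phi_x=\phi_{xx}+b\phi=0\ \text{ at }x=0,L,\qquad\phi(L,0)-\phi(0,0)=1,\\
|\phi_t|+\sum_{j\le3}|\partial_x^j\phi|\le B .
\end{gathered}
\end{equation}
The \textit{residual} of $\phi$ is $e=\phi_t+\Lop\phi$.

\begin{proposition}\label{drift}
Given $B>0$ and $0<M<3L$, there are $T_4,C>0$ with the following property. If $T\le T_4$, $\phi$ satisfies \eqref{test}, and $u$ is a trajectory with $u(0)=d$, $\|u(T)-d\|\le1$ and $\I(u)\le M$, then
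$$\int_0^L\big(u(T)-d\big)\phi(T)\,dx\le C\big(\|e\|_\infty^2+\|u(T)-d\|^2\big).$$
\end{proposition}

\begin{proof}
Propositions \ref{flux} and \ref{apriori} apply, with $\lambda=-b/6$, $\psi(\cdot,0)=1$, $m_0=0$ and $r=-(u-d)/6$. The equation $r_t+\Lop r=3(r^2)_x$ and \eqref{G} give
\begin{align*}
\frac d{dt}\int r\phi&=\int re+3[r^2\phi]_0^L-3\int r^2\phi_x,\\
\frac d{dt}\int m^2\phi&=\int m^2e+[G\phi-m^2\phi_{xx}]_0^L-3\int(m_x^2+m^4)\phi_x .
\end{align*}
Since $r^2=m_x^2+m^4+\frac23(m^3)_x$, subtraction leaves
$$\frac d{dt}\int m_x\phi=\int m_xe+\big[(3r^2-G)\phi+m^2\phi_{xx}\big]_0^L+2\int m^3\phi_{xx}.$$
Integrate in time. The two terms with $\phi_{xx}$ contribute $O(T^{1/2}X^2)$. By \eqref{e3} and an integration by parts in $t$,
$$\int_0^T\big((3r^2-G)\phi\big)(a,t)\,dt=2\phi(a,0)\Phi_a(T)+O(T^{1/8}X^2).$$
By \eqref{e4}, $\Phi_0(T)=\Phi_L(T)-\|m(T)\|^2+O(T^{1/8}X^2)$. Using \eqref{test} and \eqref{X}, we obtain
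$$\int r(T)\phi(T)\ge\frac{X^2}{3+L}-C\|e\|_\infty X-C\|m(T)\|^2-CT^{1/8}X^2 .$$
At time $T$ we have $\|\psi_x\|\le C(\|\psi-1\|+\|\psi_{xx}\|)$ and $\psi_{xx}=r\psi$. Thus \eqref{e1} gives $\|m(T)\|\le C(T^{1/8}X+\|r(T)\|)$. For small $T$, Young's inequality now yields
$$\int r(T)\phi(T)\ge-C\big(\|e\|_\infty^2+\|r(T)\|^2\big),$$
which is the claim.
\end{proof}

\subsection{Construction of the test functions}

\begin{proposition}\label{testf}
Let $c$ satisfy \eqref{I} or \eqref{II}, and let $\varepsilon_0>0$. There are $B,\kappa_1>0$ such that, for $\varepsilon=|d-c|\le\varepsilon_0$ and all small $T$, some $\phi$ satisfies \eqref{test} and has residual at most $\varepsilon\exp(-\kappa_1/\sqrt T)$ in modulus.
\end{proposition}

\begin{proof}
\textbf{First step:} a function $\phi_c$ with zero residual when $d=c$. In case \eqref{I}, put $\beta=\sqrt{1+c}$ and
$$\phi_c=\frac{(-1)^n}{L}\Big((x+2\beta^2t)\cos\beta x-\frac{\sin\beta x}{\beta}\Big).$$
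Its residual is zero, and both $\partial_x\phi_c$ and $(\partial_x^2+\beta^2)\phi_c$ contain the factor $\sin\beta x$.

In case \eqref{II}, take the frequencies $(\xi_1,\xi_2,\xi_3)=\frac{2\pi}{3L}(-2k-l,\,k-l,\,k+2l)$ of \cite{Rosier}. They are the roots of $\xi^3-(1+c)\xi=p$, where $p=\xi_1\xi_2\xi_3$. All three satisfy $e^{i\xi_jL}=\omega$, where $\omega=e^{2\pi i(k-l)/3}\ne1$. Let $F$ be the combination of the $e^{i\xi_jx}$ with $(F,F',F'')(0)=(1,0,-1-c)$. Since $F(x+L)=\omega F(x)$, we may take
$$\phi_c=\operatorname{Re}\big(e^{ipt}F(x)/(\omega-1)\big).$$

\medskip\noindent\textbf{Second step:} solutions adapted to one endpoint. As a function of $t$, $\phi_c$ lies in a two-dimensional space $V$ which is invariant under $\partial_t$. For $a\in\{0,L\}$, let $\phi^a$ solve $\phi_t+\Lop\phi=0$ with
$$\phi^a=\phi_c,\qquad\phi^a_x=\phi^a_{xx}+b\phi^a=0\qquad\text{at }x=a .$$
This is a linear ordinary differential equation in $x$, with values in $V$ and constant coefficients. It depends smoothly on $d$, and $\phi^0=\phi^L=\phi_c$ when $d=c$. So $D=\phi^0-\phi^L$ satisfies $|\partial_x^i\partial_t^jD|\le\varepsilon C^{1+i+j}$ on $[0,L]\times[0,1]$.

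\medskip\noindent\textbf{Third step:} a cutoff. Fix a smooth $\chi_0$ equal to $1$ for $x\le L/3$ and to $0$ for $x\ge2L/3$. Given an integer $N\ge1$, put $P=3N+3$ and $a=L/4$. Let $\chi=\chi_0*\nu$, where $\nu$ is the $P$-fold convolution of the uniform probability on $[-a/P,a/P]$. Then $\chi=1$ near $0$ and $\chi=0$ near $L$. The inequality $|\sin y/y|\le(1+y^2/3)^{-1/2}$ and Bernoulli's inequality give
$$|\hat\nu(\xi)|\le\Big(1+\frac{a^2\xi^2}{3P^2}\Big)^{-P/2}\le\Big(\frac{a^2\xi^2}{3Pj}\Big)^{-j/2},\qquad1\le j\le P .$$
By Fourier inversion, $\|\chi^{(j)}\|_{C^3}\le C(CNj)^{j/2}$ for $0\le j\le P$, where $0^0=1$. With $D_0=D(\cdot,0)$, Leibniz's rule then gives
\begin{equation}\label{terms}
\frac{T^j}{j!}\|\Lop^j(\chi D_0)\|_{C^3}\le\varepsilon\,C^{j+1}\frac{T^j(Nj)^{3j/2}}{j!}\le C\varepsilon\,(C_2TN^2)^j,\qquad0\le j\le N+1 .
\end{equation}

\medskip\noindent\textbf{Fourth step:} gluing. Choose $N=\lfloor(2C_2T)^{-1/2}\rfloor$. Let $D_N=\sum_{j\le N}\frac{(-t)^j}{j!}\Lop^jD_0$, the Taylor polynomial of $D$ in $t$, and put
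$$\phi=\phi^L+\chi(D-D_N)+\sum_{j=0}^N\frac{(-t)^j}{j!}\Lop^j(\chi D_0).$$
This function equals $\phi^0$ near $x=0$ and $\phi^L$ near $x=L$. By \eqref{terms} and Taylor's formula, it is bounded in $C^3([0,L])$. Its residual is
$$(\partial_t+\Lop)\big(\chi(D-D_N)\big)+\frac{(-t)^N}{N!}\Lop^{N+1}(\chi D_0)=O\big(\varepsilon(CT)^N\big)+O\big(\varepsilon NT^{-1}2^{-N}\big).$$
This is the required bound, and it also shows that $\phi_t$ is bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Take $\phi$ from Proposition \ref{testf}. By \eqref{test}, $\|\phi(T)\|\ge c_1>0$ for small $T$. If $0<s<\min\{\delta_M(d,T),1\}$, Proposition \ref{drift} applies to a trajectory joining $d$ to $d+s\phi(T)/\|\phi(T)\|$. It gives $c_1s\le C(\|e\|_\infty^2+s^2)$. With $s_0=\min\{1,c_1/(2C)\}$ we deduce
$$\min\{\delta_M(d,T),s_0\}\le C'|d-c|^2\exp(-2\kappa_1/\sqrt T).$$
For small $T$ the right-hand side is less than $s_0$, and the theorem follows.
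\end{proof}

\subsection{Construction of the controls}

To prove Theorem \ref{lower} we estimate the cost of controlling \eqref{lin}. We begin with the free evolution.

\begin{lemma}\label{smooth}
For bounded $b$ and small $T$, the solution of \eqref{lin} with $f=h=0$ satisfies
$$\|\partial_t^ny(t)\|\le e^{C/\sqrt T}(Cn/T)^n\|y_0\|,\qquad T/4\le t\le T,\quad n\ge0 .$$
\end{lemma}

\begin{proof}
We may assume that $y_0\in C_c^\infty(0,L)$ and $n\ge1$. Put $\gamma=(4n/T)^{1/3}$ and use $\gamma x$ and $\gamma^3t$ as new variables. For small $T$, the new interval has length $\gamma L\ge1$ and the new coefficient satisfies $|b|\le1$. With $|y|_*^2=\int y^2e^xdx$,
$$\frac d{dt}|y|_*^2+3|y_x|_*^2=(1+b)|y|_*^2+\big[e^x\big(y_x^2+2yy_x-(1+b)y^2\big)\big]_0^{\gamma L}.$$
The right endpoint contributes a nonpositive term. The left one contributes at most $3y(0,t)^2\le2|y_x|_*^2+C|y|_*^2$. So
$$\frac d{dt}|y|_*^2+|y_x|_*^2\le C|y|_*^2,$$
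and the same holds for $y_t$.

Since $y_t=-\Lop y$, interpolation on subintervals of length between $1$ and $2$ gives $|y_t|_*^2\le\eta|y_{tx}|_*^2+C\eta^{-2}|y_x|_*^2$ for $0<\eta\le1$. Taking $\eta$ to be a small multiple of $t$, we get $\frac d{dt}(t^3|y_t|_*^2)\le C|y_x|_*^2$ for $t\le1$. Hence $|y_t(1)|_*\le C|y_0|_*$. By iteration, $|\partial_t^ny(t)|_*\le C^n|y_0|_*$ for $n\le t\le4n$.

Returning to the original variables and norm costs a factor $e^{\gamma L/2}\gamma^{3n}$. We conclude since $\gamma\le2(n+T^{-1/2})$.
\end{proof}

For $s\in\mathbb C$, let $K(x,s)$ solve $(\Lop+s)K=0$ with $(K,K_x,K_{xx})=(0,0,1)$ at $x=0$. It is entire in $(s,b)$, and $|\partial_x^jK|\le Ce^{C|s|^{1/3}}$ on $[0,L]$ for $j\le5$. The solutions $Y_0=K_{xx}+bK$ and $Y_1=K_x$ have zero second derivative at $x=0$. Their second derivatives at $x=L$ are
$$\Delta_0=-sK_x(L,s),\qquad\Delta_1=-bK_x(L,s)-sK(L,s).$$

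\begin{lemma}\label{bez}
Let $c$ be as in Theorem \ref{lower}. If $\varepsilon=|d-c|>0$ is small, there are entire functions $\alpha_0,\alpha_1$ of $s$ with
$$\alpha_0\Delta_0+\alpha_1\Delta_1=1,\qquad|\alpha_0|+|\alpha_1|\le C\varepsilon^{-1}e^{C|s|^{1/3}}.$$
\end{lemma}

\begin{proof}
Write $\Delta=(\Delta_0,\Delta_1)$ and $b_0=1+c$. When the roots $\nu_j$ of $\nu^3+b\nu+s$ are simple,
\begin{equation}\label{E}
K(L,s)=E_1+E_2,\qquad K_x(L,s)=\nu_1E_1+\nu_2E_2,\qquad E_j=\frac{e^{\nu_jL}-e^{\nu_3L}}{3\nu_j^2+b}.
\end{equation}
For large $|s|$ the roots are close to the cube roots of $-s$. One has real part at least $|s|^{1/3}/3$, and another has negative real part. So $|\Delta|\ge1$ outside a fixed disc, and for $b=b_0$ the vector $\Delta$ has finitely many zeros $s_0$. We claim that, near each $(s_0,b_0)$, the ideal of holomorphic germs in $(s,b)$ generated by $\Delta_0$ and $\Delta_1$ contains $b-b_0$.

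\medskip\noindent\textbf{First case:} $s_0\ne0$. The ideal contains $K(L,s)$ and $K_x(L,s)$, which both vanish at $(s_0,b_0)$. At that point $K(\cdot+L)$ is a multiple of $K$. So translation by $L$ acts as a scalar on the solution space, which is spanned by $K,K_x,K_{xx}$. The roots $\nu_j^0$ are therefore simple, and the numbers $e^{\nu_j^0L}$ coincide.

By \eqref{E}, the ideal contains $e^{(\nu_j-\nu_3)L}-1$, and hence $(\nu_j-\nu_3)-(\nu_j^0-\nu_3^0)$. The claim follows from $b=-\frac16\sum_{i<j}(\nu_i-\nu_j)^2$.

\medskip\noindent\textbf{Second case:} $s_0=0$. With $\beta=\sqrt b$,
$$K(x,0)=\frac{1-\cos\beta x}{\beta^2},\qquad\partial_sK_x(x,0)=\frac{x\sin\beta x}{2\beta^3}-\frac{1-\cos\beta x}{\beta^4}.$$
Therefore
$$\Delta_1=-\Big(\beta+\frac{Ls}{2\beta}\Big)\sin\beta L+O(s^2).$$
Thus $\sqrt{b_0}\,L$ is a multiple of $\pi$. It is an odd one by hypothesis, so $K(L,0)\ne0$. Since $b\Delta_0-s\Delta_1=s^2K(L,s)$, the ideal contains $s^2$. It then contains $\sin\beta L$, and so $b-b_0$.

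\medskip
On small disjoint discs around the points $s_0$ we can now write $b-b_0=\gamma_0\Delta_0+\gamma_1\Delta_1$, with bounded holomorphic $\gamma_i$. Let $\omega$ be a cutoff supported in these discs and equal to $1$ near their centers. For small $\varepsilon$, $|\Delta|$ is uniformly bounded below on the support of $1-\omega$. The smooth functions
$$g_i=\frac{\omega\gamma_i}{b-b_0}+(1-\omega)\frac{\overline{\Delta_i}}{|\Delta|^2}$$
satisfy $g_0\Delta_0+g_1\Delta_1=1$ and are holomorphic off that support. Hence $(\bar\partial g_0,\bar\partial g_1)=H\,(\Delta_1,-\Delta_0)$, where $H$ is smooth and $|H|\le C\varepsilon^{-1}e^{C|s|^{1/3}}$.

H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} gives, for every subharmonic $\varphi$ on $\mathbb C$, a solution of $\bar\partial w=H$ with
$$\int_{\mathbb C}|w|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int_{\mathbb C}|H|^2e^{-\varphi},$$
provided the right-hand side is finite. Take $\varphi=C'|s|^{1/3}$ with $C'$ large. Then $\alpha_0=g_0-w\Delta_1$ and $\alpha_1=g_1+w\Delta_0$ are entire and satisfy the identity. The mean value inequality gives the pointwise bound.
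\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
We may assume $\varepsilon=|d-c|>0$. Put $N=T^{-1/2}$.

\medskip\noindent\textbf{First step:} the linear system. Let $\zeta$ be the convolution of $\mathbf 1_{(-\infty,T/2)}$ with the uniform probabilities on $[-a_j,a_j]$, $j\ge1$, where $a_j=\frac T8N^{1/2}(N+j)^{-3/2}$. Since $\sum a_j\le T/4$, we have $\zeta=1$ for $t\le T/4$ and $\zeta=0$ for $t\ge3T/4$. Also $|\zeta^{(n)}|\le a_n^{-n}$.

Let $y$ be the free solution from $y_0$, and put $f=-\zeta'y$. By Lemma \ref{smooth} and the inequality $n/T\le(N(N+n))^{3/2}$,
$$\|\partial_t^nf(t)\|\le e^{CN}\big(CN(N+n)\big)^{3n/2}\|y_0\| .$$
If an entire function $S(s)=\sum S_ns^n$ is bounded by $Ce^{C|s|^{1/3}}$, then $|S_n|\le C(C/n)^{3n}$. Moreover, $(Cx(1+x))^{3/2}\le\frac12e^{C'x}$ for all $x>0$ if $C'$ is large. Using this with $x=N/n$, we see that $S(\partial_t)f=\sum S_n\partial_t^nf$ converges and has norm at most $e^{CN}\|y_0\|$. We may thus define
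$$v(x,\cdot)=\int_0^xK(x-\xi,\partial_t)f(\xi,\cdot)\,d\xi-(\alpha_0Y_0+\alpha_1Y_1)(x,\partial_t)\int_0^LK_{xx}(L-\xi,\partial_t)f(\xi,\cdot)\,d\xi .$$
This function vanishes for $t\notin[T/4,3T/4]$ and solves $v_t+\Lop v=f$. It satisfies $v_{xx}(0,t)=0$ and, by Lemma \ref{bez}, $v_{xx}(L,t)=0$. So $\zeta y+\operatorname{Re}v$ solves the linear system without source and joins $y_0$ to $0$. Its control $\operatorname{Re}v_x(L,\cdot)$ has norm at most $\varepsilon^{-1}e^{CN}\|y_0\|$.

Reflection and \eqref{linest} give a solution joining $0$ to any $y_1$, with a bound of the same form. Adding the two, we obtain a linear operator $\Psi(y_0,y_1)$ whose values steer $y_0$ to $y_1$, and
$$\|\Psi\|\le\varepsilon^{-1}e^{C/\sqrt T}.$$

\medskip\noindent\textbf{Second step:} the fixed point, as in \cite{Rosier,CCZ}. Put $\mathcal C=1+\|\Psi\|$ and let $\|y_0\|,\|y_1\|\le\delta$. For $w\in\Z_T$, let $y^w$ solve \eqref{lin} with source $-ww_x$, zero initial state and zero control. Let $\Gamma w$ solve \eqref{lin} with the same source, initial state $y_0$ and control $\Psi(y_0,y_1-y^w(T))$. Then $(\Gamma w)(T)=y_1$. By \eqref{linest} and \eqref{bil},
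\begin{align*}
\|\Gamma w\|_{\Z_T}&\le C\mathcal C\big(\delta+\|w\|_{\Z_T}^2\big),\\
\|\Gamma w-\Gamma\tilde w\|_{\Z_T}&\le C\mathcal C\big(\|w\|_{\Z_T}+\|\tilde w\|_{\Z_T}\big)\|w-\tilde w\|_{\Z_T}.
\end{align*}
So $\Gamma$ is a contraction of the ball of radius $(4C\mathcal C)^{-1}$ when $\delta=(4C\mathcal C)^{-2}$. For its fixed point $w$, the trajectory $u=d+w$ joins $d+y_0$ to $d+y_1$. It satisfies $\I(u)\le|d|T+CT^{3/4}\le M$ for small $T$. Therefore
\begin{equation}\label{rad}
\delta_M(d,T)\ge C^{-1}\big(1+\|\Psi\|\big)^{-2},
\end{equation}
which proves the theorem.
\end{proof}

\begin{remark}\label{cost}
The second step works for any bounded linear control operator $\Psi$ of the linearization at $d$. Comparing \eqref{rad} with Theorem \ref{upper}, we find in cases \eqref{I} and \eqref{II} that
$$1+\|\Psi\|\ge C^{-1}|d-c|^{-1}e^{\kappa_1/(2\sqrt T)}$$
for small $T$ and $0<|d-c|\le\varepsilon_0$. This justifies the assertion in Remark \ref{rem}.
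\end{remark}

\section{Conclusion and open issues}\label{s5}

Moving the equilibrium from $c$ to $d$ restores linear controllability. For trajectories below the threshold and in short time, however, the ball gained around $d$ has radius at most $|d-c|^2e^{-\kappa_1/\sqrt T}$ in cases \eqref{I} and \eqref{II}. This is far less than the distance from $d$ to $c$.

\subsection{Trajectories above the threshold}

Corollary \ref{cor} is a lower bound only. We have not constructed trajectories that join two fixed distinct states in arbitrarily short time, and we do not know whether the constant $3L$ is attained.

\subsection{The remaining critical lengths}

When $L\sqrt{1+c}\in2\pi\mathbb N^*$, we have only the upper bound for the radius. When $k\equiv l\pmod3$ and $L\sqrt{1+c}\notin\pi\mathbb N^*$, the modes of Proposition \ref{testf} take equal values at the two endpoints, and our argument does not decide whether $\delta_M(c,T)$ vanishes. Theorems \ref{main} and \ref{lower} still hold there. Theorem \ref{upper}, used with the critical constant $\pi^2/L^2-1$, also shows that the radius around every constant is exponentially small as $T\to0$.

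\end{document}
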